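# Playing golf at random, or: approximating the $k$-golf problem and the typical lattice in a polynomial family

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $k$-golf problem asks for $k$ stroke lengths with which $n$ given integer distances can be played in the fewest strokes. For every fixed $k$ we give a randomized polynomial time algorithm with approximation ratio $n^4 2^{O(\sqrt L)}$, where $L$ is the bit length of the largest distance. For fixed $k\ge2$ the exponent $1/2$ of $L$ cannot be lowered, unless the length of a shortest vector in an $m$-dimensional lattice can be approximated in randomized polynomial time within $2^{O(m^{1-c})}$ for some $c>0$.

The algorithm rests on a lemma by which most integer points on a line through a good point are almost as good. The same lemma yields a general theorem on linear Diophantine systems. Fix a matrix $A(x)$ of integer polynomials in any number of variables. For almost all integer $x$ of size at most $X$, the successive minima of the integer kernel of $A(x)$ are $X^{\sigma_j+o(1)}$, where the $-\sigma_j$ are the Harder–Narasimhan slopes of the kernel of $A$.

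**Keywords:** golf problem – approximation algorithm – lattice reduction – parametric integer program – successive minima – Frobenius number.

## 1. Introduction

Here are two puzzles about golfers who master only a few stroke lengths, each of which may be played forwards or backwards.

> *The first golfer faces a course whose distances have thousands of digits. She may choose her three stroke lengths, but she has only polynomial time to think. How close can she get to the best possible score?*
>
> *The second golfer draws coprime integers $x_1,x_2,x_3$ at random from $[1,X]$ and learns the stroke lengths $x_1^{100},x_2^{100},x_3^{100}$. How many strokes does he need for the worst hole within the range of his longest stroke?*

We will answer both questions with the same tool.

The first puzzle is the *golf problem* of Rinaldi, Voigt and Woeginger [19]. Given a vector $d=(d_1,\dots,d_n)$ of positive integers and an integer $k$, it asks for

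$$\mathrm{OPT}=\min\Big\{\sum_{i,j}|z_{ij}| \;:\; Zs=d,\ \ Z\in\mathbb Z^{n\times k},\ \ s\in\mathbb R^k_{\ge0}\Big\}.$$

For fixed $k$ this is the *$k$-golf problem*. A solution is *integral* if $s$ is an integer vector. It is shown in [19] that the golf problem is NP-hard and that the $k$-golf problem is solvable in pseudo-polynomial time. What polynomial time can achieve for fixed $k$ is left open there. If the distances have at most $L$ bits, positional notation gives the ratio $O(k2^{L/k})$, and we know of no better worst-case guarantee in the literature. The lattice attack of Nguyen and Stern [15] on the related hidden subset sum problem concerns random planted instances.

The second puzzle concerns the lattices $\{z\in\mathbb Z^m: A(x)z=0\}$, where $A$ depends polynomially on integer parameters $x$. Two extreme cases are well understood. For one parameter, Bogart, Goodrick and Woods [3] describe shortest vectors by eventually quasi-polynomial formulas. When every entry is a parameter of its own, equidistribution applies; see Schmidt [21] and Marklof [14]. In between, the family can be very sparse, and a union bound over the possible short vectors is useless. The same question arises for Peyre's slopes of a vector bundle at a rational point [18]. For *real* parameters, the typical lattice in a family is governed by the non-divergence theory of Kleinbock and Margulis [11]. Kleinbock [10] showed that one good parameter makes almost all parameters good, and Breuillard and de Saxcé [5] expressed typical successive minima by slopes. Those results are about Lebesgue measure and do not control integer parameters.

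Section 2 gives a dual description of the golf problem, and Section 3 proves the main lemma. Section 4 derives a randomized algorithm with ratio $n^42^{O(\sqrt L)}$ that runs in polynomial time for every fixed $k$. Section 5 shows that, for fixed $k\ge2$, a smaller exponent of $L$ would give a subexponential approximation of the length of a shortest lattice vector. The best polynomial time factor that we know of for that problem is $2^{O(m\log\log m/\log m)}$ in dimension $m$ [1]. Section 6 determines the typical successive minima for every fixed polynomial matrix, up to factors $X^{\varepsilon}$ and outside an exceptional set with a power saving. It also draws consequences for stroke counts, Frobenius numbers and vector bundles on projective space. Section 7 returns to the puzzles.

## 2. First observations on stroke lengths and frames

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $\|\cdot\|$ for the distance to the nearest integer. Let $\Delta=\max_j d_j$ and $L=\lceil\log_2(\Delta+1)\rceil$. Dividing all distances by a common factor does not change OPT, so we assume $\gcd(d_1,\dots,d_n)=1$.

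We use three facts about an LLL-reduced basis $b_1,\dots,b_m$ with Gram–Schmidt vectors $b_l^*$. First, $|b_l^*|\le\sqrt2\,|b_{l+1}^*|$. Second, the polynomial time algorithm that computes such a basis never increases $\max_l|b_l^*|$ [12]. Third, by Babai's bound on the angles of a reduced basis [2],

$$|t_l|\,|b_l|\le 3^m\,\Big|\sum_i t_ib_i\Big|\qquad\text{for all real } t_1,\dots,t_m \text{ and all } l. \tag{1}$$

**Lemma 2.1.** *If $k\ge\sqrt L$, then an integral solution with at most $2^{O(\sqrt L)}\,\mathrm{OPT}$ strokes can be found in polynomial time.*

Proof. Let $h=\lceil\sqrt L\rceil$ and write the distances in base $2^h$. This uses $h$ stroke lengths and at most $nh2^h$ strokes, whereas $\mathrm{OPT}\ge n$. ∎

From now on $k\ge2$. A *frame* is a list of pairs $(\theta_i,\varepsilon_i)$, $i=1,\dots,k-1$, with $\theta_i\in\mathbb R/\mathbb Z$ and $0<\varepsilon_i\le1$. It *fits* if $\|d_j\theta_i\|\le\varepsilon_i$ for all $i$ and $j$. Its *separation* is

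$$\min_{q\in\mathbb Z\setminus\{0\}}\ \max\Big\{\frac{|q|}{\Delta},\frac{\|q\theta_1\|}{\varepsilon_1},\dots,\frac{\|q\theta_{k-1}\|}{\varepsilon_{k-1}}\Big\}.$$

Taking $q=\Delta$ shows that a fitting frame has separation at most 1. The next two lemmas adapt the correspondence between Bohr sets and generalized arithmetic progressions that is familiar from Ruzsa [20].

**Lemma 2.2.** *A fitting frame with separation $\tau$ yields an integral solution with at most $nk^{3/2}3^k/\tau$ strokes. For a rational frame it can be found in polynomial time.*

Proof. Consider the lattice in $\mathbb R^k$ that consists of the vectors

$$\big(q/\Delta,\ (q\theta_1-p_1)/\varepsilon_1,\ \dots,\ (q\theta_{k-1}-p_{k-1})/\varepsilon_{k-1}\big),\qquad q,p_i\in\mathbb Z.$$

Its non-zero vectors have length at least $\tau$. Take a reduced basis, and use the values $|q|$ of its members as stroke lengths. For every $j$ there is a lattice vector with $q=d_j$ and length at most $\sqrt k$. By (1), its coordinates in the basis are at most $3^k\sqrt k/\tau$ in absolute value. Up to signs, they form the $j$-th row of a solution. ∎

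**Lemma 2.3.** *There is a fitting frame with $\theta_i\in\Delta^{-1}\mathbb Z/\mathbb Z$ and $\varepsilon_i\in\{1,2^{-1},\dots,2^{-L}\}$ whose separation is at least $1/(4k3^k\sqrt n\,\mathrm{OPT})$.*

Proof. Number the holes so that $d_1=\Delta$. Let $U$ be the real column space of an optimal matrix $Z$, and let $\Gamma=U\cap\mathbb Z^n$. Then $d$ is a primitive vector of $\Gamma$. Put $\pi(v)=v-(v_1/\Delta)d$, and take a reduced basis

$$\gamma_i=\pi(v^{(i)})=v^{(i)}-\theta_id\qquad(1\le i<\dim U)$$

of the lattice $\pi(\Gamma)$, where $v^{(i)}\in\Gamma$. Then $d$ and the $v^{(i)}$ form a basis of $\Gamma$. Moreover $\|d_j\theta_i\|\le|\gamma_i|$ and $|\gamma_i|\ge1/\Delta$. Let $\varepsilon_i$ be $\min\{1,|\gamma_i|\}$ rounded up to a power of two. If $\dim U<k$, add pairs $(0,1)$. This frame fits.

Fix $q\neq0$, and let $\tau$ be the corresponding maximum in the definition of the separation. Define a linear form $\psi$ on $U$ by setting $\psi(d)=q$ and letting $\psi(v^{(i)})$ be an integer nearest to $q\theta_i$. Then $|\psi(\gamma_i)|\le2\tau|\gamma_i|$. Since $\psi$ is non-zero and integral on $\Gamma$, some column $z$ of $Z$ has $|\psi(z)|\ge1$. We have $z=(z_1/\Delta)d+\pi(z)$ and $|\pi(z)|\le2\sqrt n\,|z|$. Expanding $\pi(z)$ in the $\gamma_i$ and using (1) gives

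$$1\le\tau|z|+4(k-1)3^k\sqrt n\,\tau|z|\le4k3^k\sqrt n\,\tau\,\mathrm{OPT}.\qquad∎$$

## 3. Lines through a good point

It remains to find a fitting frame with large separation. Lattice reduction produces fitting frames, but by itself it gives no control over their separation. The following lemma will show that a random choice suffices. Its model is the fact that a matrix polynomial with invertible leading coefficient is singular at only a few points.

Let $G$ be an abelian group with a function $|\cdot|_G\ge0$ that is subadditive, symmetric, and zero at $0$. Let $e\ge1$, and let $P(y)=P_0+yP_1+\dots+y^eP_e$, where the $P_i:\mathbb Z^m\to G$ are homomorphisms.

**Lemma 3.1.** *Let $r\ge2em$, and let $y_1,\dots,y_r$ be distinct integers in $[1,Y]$. Suppose that there are non-zero vectors $z_1,\dots,z_r\in\mathbb Z^m$ with $|z_j|_\infty\le Q$ and $|P(y_j)z_j|_G\le\eta$. Then there is a non-zero $z\in\mathbb Z^m$ with $|z|_\infty\le CQ$ and $|P_ez|_G\le C\eta$, where*

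$$C=rY^e\,(rY^eQ)^{2em/r}\,\min\{2^Y,Y^r\}.$$

Proof. Siegel's lemma [4, Lemma 2.9.1] states that $M<r$ homogeneous linear equations in $r$ unknowns, with integer coefficients bounded by $H\ge1$, have a non-zero integer solution bounded by $(rH)^{M/(r-M)}$. Hence there are integers $c_1,\dots,c_r$, not all zero, with $|c_j|\le(rY^eQ)^{2em/r}$ and

$$\sum_jc_jy_j^{\,i}z_j=0\qquad\text{for } i=0,\dots,e-1.$$

For $g\in\mathbb Q[y]$ put $\ell(g)=\sum_jc_jg(y_j)z_j$. By Lagrange interpolation, $\ell$ does not vanish on all polynomials of degree less than $r$. Let $h$ be the least degree of a polynomial on which $\ell$ does not vanish. Then $e\le h<r$, and $\ell$ is non-zero on *every* polynomial of degree exactly $h$.

Take $g(y)=\binom{y}{h-e}$. Its values at the $y_j$ are integers between $0$ and $\min\{2^Y,Y^r\}$. The integer vector $z=\ell(y^eg)$ is non-zero, whereas $\ell(y^ig)=0$ for $i<e$. Therefore

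$$P_ez=\sum_{i=0}^eP_i\,\ell(y^ig)=\sum_{j=1}^rc_j\,g(y_j)\,P(y_j)z_j .$$

Both bounds now follow from the triangle inequality. ∎

It will be essential that $C$ does not depend on the maps $P_i$.

## 4. The approximation algorithm

By Lemma 2.1 we may assume $k<\sqrt L$. We set

$$r=\lceil\sqrt L\rceil+1,\qquad Y=5r,\qquad C=rY(rY\Delta)^{2/r}2^Y,\qquad K=10kn^2\lceil\sqrt n\rceil\big(Y+2^{\lceil\sqrt{2L}\rceil}\big).$$

Then $C=2^{O(\sqrt L)}$ and $K=n^{5/2}2^{O(\sqrt L)}$. Let $\mathcal B(\varepsilon)$ be the set of all $\theta\in\Delta^{-1}\mathbb Z/\mathbb Z$ with $\|d_j\theta\|\le\varepsilon$ for every $j$.

The next proof uses the good behavior of LLL on lattices that contain $\mathbb Z^n$ with small index, as observed by Ducas and van Woerden [6].

**Lemma 4.1.** *For rational $0<\varepsilon\le1$ one can sample in expected polynomial time a random $\alpha\in\mathcal B(K\varepsilon)$ with the following property. For all $\theta\in\mathcal B(\varepsilon)$ and $y\in\{1,\dots,Y\}$, the distributions of $\alpha$ and $\alpha+y\theta$ have total variation distance at most $1/(10k)$.*

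Proof. The lattice $\mathcal M=\mathbb Z^n+\mathbb Z\,d/\Delta$ has determinant $1/\Delta$. Every $x\in\mathcal M$ is congruent to $\alpha(x)d$ modulo $\mathbb Z^n$ for a unique $\alpha(x)\in\Delta^{-1}\mathbb Z/\mathbb Z$, and $x\mapsto\alpha(x)$ is a homomorphism.

Since $\mathcal M\supseteq\mathbb Z^n$, a triangular basis of $\mathcal M$ has Gram–Schmidt vectors of length at most 1. Reducing it gives a basis $b_1,\dots,b_n$ with all $|b_l^*|\le1$. Let $h$ be the largest index with $|b_h^*|\le n\varepsilon$, or $h=0$ if there is none. Every vector of $\mathcal M$ of length at most $n\varepsilon$ lies in the span of $b_1,\dots,b_h$. We claim that

$$|b_l^*|\le2^{\sqrt{2L}}\,n\varepsilon\qquad\text{for } l\le h. \tag{2}$$

Indeed, let $|b_l^*|=2^u|b_h^*|$ with $u>0$. Then $h-l\ge2u$ and $|b_h^*|\le2^{-u}$. Hence $|b_{h-i}^*|\le2^{-u/2}$ for $0\le i\le\lfloor u\rfloor$. Multiplying all Gram–Schmidt lengths gives $1/\Delta\le2^{-u^2/2}$, which proves (2).

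Put $N_l=10kn\lceil Yn\varepsilon/|b_l^*|\rceil$. Let $\Omega$ be the set of lattice vectors $x=\sum_{l\le h}\xi_lb_l^*$ with $0\le\xi_l<N_l$. Once the coefficients of $b_h,\dots,b_{l+1}$ in $x$ are chosen, there are exactly $N_l$ choices for the coefficient of $b_l$, and the corresponding values of $\xi_l$ are spaced one apart. So we can draw $x$ uniformly from $\Omega$. We output $\alpha(x)$. By (2) we have $|x|\le K\varepsilon$, and so $\alpha(x)\in\mathcal B(K\varepsilon)$.

Every $\theta\in\mathcal B(\varepsilon)$ equals $\alpha(w)$ for some $w\in\mathcal M$ with $|w|\le n\varepsilon$. Adding $yw$ to $x$ changes $\xi_l$ by at most $Yn\varepsilon/|b_l^*|$. This moves $\xi_l$ out of $[0,N_l)$ with probability at most $1/(10kn)$. Hence $x+yw\notin\Omega$ with probability at most $1/(10k)$, and this bounds the total variation distance. ∎

The algorithm goes through all $(L+1)^{k-1}$ tuples $(\varepsilon_1,\dots,\varepsilon_{k-1})$ with entries in $\{1,2^{-1},\dots,2^{-L}\}$. For each tuple it draws $\alpha_1,\dots,\alpha_{k-1}$ independently, using Lemma 4.1 with $\varepsilon=\varepsilon_i$. The frame $(\alpha_i,\min\{1,K\varepsilon_i\})$ fits, and Lemma 2.2 turns it into a solution. The best of these solutions is returned.

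**Lemma 4.2.** *Let $(\theta_i,\varepsilon_i)$ be the frame of Lemma 2.3, and let $\tau$ be its separation. With probability at least $7/10$, the frame that the algorithm draws for this tuple $(\varepsilon_i)$ has separation at least $\tau/(2CK)$.*

Proof. Let $G=(\mathbb R/\mathbb Z)^{k-1}$ with $|\alpha|_G=\max_i\|\alpha_i\|/\varepsilon_i$. Call $\alpha\in G$ *bad* if some integer $q\ne0$ satisfies $|q|\le\tau\Delta/(2C)$ and $|q\alpha|_G\le\tau/(2C)$.

For every $\alpha$, fewer than $r$ values $y\in\{1,\dots,Y\}$ make $\alpha+y\theta$ bad. Otherwise we apply Lemma 3.1 with $e=m=1$ and $P(y)q=q\alpha+yq\theta$. It gives $q\neq0$ with $|q|\le\tau\Delta/2$ and $|q\theta|_G\le\tau/2$, which contradicts the definition of $\tau$.

For the random $\alpha$ of the algorithm, Lemma 4.1 now yields

$$\Pr[\alpha\text{ is bad}]\le\frac1{10}+\frac1Y\sum_{y=1}^Y\Pr[\alpha+y\theta\text{ is bad}]\le\frac1{10}+\frac rY=\frac3{10}.$$

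If $\alpha$ is not bad, the frame $(\alpha_i,\varepsilon_i)$ has separation at least $\tau/(2C)$. Enlarging the $\varepsilon_i$ by factors of at most $K$ loses at most a factor $K$. ∎

The lemmas together bound the number of strokes by $8n^{3/2}k^{5/2}9^kCK\cdot\mathrm{OPT}$. Stopping the sampler when it runs too long costs an arbitrarily small constant in probability. We have proved the following.

**Theorem 4.3.** *For every fixed $k$, there is a randomized polynomial time algorithm for the $k$-golf problem that with probability at least $2/3$ returns an integral solution with at most $n^42^{O(\sqrt L)}\,\mathrm{OPT}$ strokes. The constant in the exponent does not depend on $k$.*

## 5. The hardness proof

We reduce from the problem of approximating the length $\lambda$ of a shortest non-zero vector in a given lattice, and we start with $k=2$. The construction combines the cyclic approximation of Paz and Schnorr [17] with a random multiplier.

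Reduce the given basis, and scale it so that $|b_1|=1$. As long as the last Gram–Schmidt vector is longer than 1, delete the last basis vector. This does not change $\lambda$. Let $m$ be the remaining rank. We may assume that $m$ is large, since in bounded rank $\lambda$ can be computed exactly. Now $2^{-m/2}\le|b_l^*|\le2^{m/2}$ for all $l$, and $2^{-m/2}\le\lambda\le1$.

In Gram–Schmidt coordinates the lattice is $R\mathbb Z^m$, where $R$ is upper triangular with positive diagonal and entries bounded by $2^{m/2}$. Put

$$T=4^m,\qquad \Delta_0=T^m/\det R,\qquad \beta=\sqrt{\Delta_0\lambda/T}.$$

Then $2^{3m^2/2}\le\Delta_0\le2^{5m^2/2}$.

Let $W_0$ be an integer matrix that is within 1 of $TR^{-1}$ in every entry on and above the diagonal, has ones directly below the diagonal, and has zeros elsewhere. For each $c\in\{1,2,3,4\}$, let $W$ arise from $W_0$ by adding $c$ to the top right entry. Then $W=TR^{-1}(I+F)$, where $F$ has operator norm at most $5m^22^{m/2}/T\le1/(2m)$. With $\Delta=\det W$, this gives

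$$\frac{\Delta_0}2\le\Delta\le2\Delta_0,\qquad \frac{|Rw|}{2T}\le|W^{-1}w|\le\frac{2|Rw|}{T}\quad\text{for all } w. \tag{3}$$

Let $\varphi(w)$ be the determinant of $W$ with its last column replaced by $w$. This does not depend on $c$, and $\varphi(e_1)=\pm1$. Hence $\Delta=\det W_0\pm c$, with a sign independent of $c$. By Cramer's rule the last coordinate of $W^{-1}w$ is $\varphi(w)/\Delta$. Therefore $g=W^{-1}e_1$ generates the group $W^{-1}\mathbb Z^m/\mathbb Z^m$, which has order $\Delta$.

Draw a uniformly random unit $u$ modulo $\Delta$. The golf instance has the distance $d_0=\Delta$ and the distances $d_j\in[1,\Delta]$ with

$$d_j\equiv u\,\Delta g_j\pmod\Delta\qquad\text{for } j=1,\dots,m.$$

They are coprime, since $d_m\equiv\pm u$. We obtain four instances, each with $n=m+1$ and $L=O(m^2)$.

**Lemma 5.1.** *Each of the four instances has $\mathrm{OPT}\ge\beta/2$.*

Proof. Let $z,z'$ be the columns of an optimal matrix. If they are dependent, one of them is a non-zero integer multiple of $d$, and $\mathrm{OPT}\ge\Delta\ge\beta/2$. Otherwise the integer points of their plane have a basis $d,v$. The vector $x=(v_j-v_0d_j/\Delta)_{j=1}^m$ is a non-zero element of $W^{-1}\mathbb Z^m$, and the entries of $\Delta x$ are $2\times2$ minors of $(d,v)$. By (3),

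$$\mathrm{OPT}^2\ge|z\wedge z'|\ge|d\wedge v|\ge\Delta|x|\ge\beta^2/4.\qquad∎$$

**Lemma 5.2.** *With probability at least $9/10$, one of the four instances has $\mathrm{OPT}=O(m^2\beta)$.*

Proof. Let $Rw$ be a shortest vector and put $\varepsilon=2\lambda/T$. The vector $x=W^{-1}w$ satisfies $0<|x|\le\varepsilon<1/2$, and $x\equiv ag$ modulo $\mathbb Z^m$ with $a=\pm\varphi(w)$. Since $x$ is not integral, $0<|a|\le\Delta\varepsilon\le\Delta_0$.

Consider the four numbers $\gcd(a,\Delta)$ for $c=1,2,3,4$. Their least common multiple divides $a$, and the greatest common divisor of those for $c$ and $c'$ divides $c-c'$. So their product is at most $12\Delta_0$. We fix a value $c$ with $\gcd(a,\Delta)\le2\Delta_0^{1/4}$, and put $N=\Delta/\gcd(a,\Delta)$.

Let $\theta=a\bar u/\Delta$, where $\bar u$ is the inverse of $u$ modulo $\Delta$. Modulo 1 we have $d_0\theta\equiv0$ and $d_j\theta\equiv x_j$, so the frame $(\theta,\varepsilon)$ fits. Moreover, $\theta$ is uniformly distributed on the reduced fractions with denominator $N$. Since $N$ has at most $L$ prime factors, there are at least $N/(L+1)$ of these.

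Let $0<q<N$. Every reduced fraction $i/N$ has $\|qi/N\|>0$, and at most $2\eta N$ residues $i$ satisfy $0<\|qi/N\|\le\eta$. Hence

$$\Pr\big[\,\|q\theta\|\le\eta\,\big]\le2\eta(L+1).$$

Put $B=\sqrt{20(L+1)\Delta\varepsilon}$. For large $m$ we have $B>2\Delta_0^{1/4}$, and so $\Delta/B<N$. By a union bound over $1\le q\le\Delta/B$ with $\eta=\varepsilon/B$, the separation is below $1/B$ with probability at most $2\Delta\varepsilon(L+1)/B^2=1/10$. Otherwise Lemma 2.2 gives $\mathrm{OPT}=O(mB)=O(m^2\beta)$. ∎

To pass to more stroke lengths, we indicate their number by a subscript.

**Lemma 5.3.** *Let $S=\sum_jd_j$, and let $d'$ arise from $d$ by adding the distance $H=S^{k+1}+1$. Then $\mathrm{OPT}_{k-1}(d)\le\mathrm{OPT}_k(d')\le\mathrm{OPT}_{k-1}(d)+1$.*

Proof. For the upper bound, add the stroke length $H$. For the lower bound, suppose that a solution for $d'$ has fewer than $\mathrm{OPT}_{k-1}(d)\le S$ strokes, and let $U$ be its column space. The Gram determinant of independent integer vectors is at least 1. So every integer vector outside $U$ has distance at least $S^{-k}$ from $U$. The last unit vector is within $S/H<S^{-k}$ of $d'/H\in U$, and hence lies in $U$. Deleting the last row therefore leaves a matrix of rank at most $k-1$. At most $k-1$ of its columns give a solution for $d$, a contradiction. ∎

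By these three lemmas, a $\gamma$-approximation for the $k$-golf problem determines $\beta$ within a factor $O(m^2\gamma)$, and hence $\lambda$ within a factor $O(m^4\gamma^2)$. For fixed $k$ all instances have $n=O(m)$ and $L=O(m^2)$. Repeating the algorithm makes its error probability negligible. This proves the following.

**Theorem 5.4.** *Fix $k\ge2$ and $0<\eta<1/2$. If the $k$-golf problem can be approximated within $n^{O(1)}2^{O(L^{1/2-\eta})}$ in randomized polynomial time, then the length of a shortest vector in an $m$-dimensional lattice can be approximated within $2^{O(m^{1-2\eta})}$ in randomized polynomial time.*

## 6. The case with polynomial coefficients

Fix a matrix $A(x)$ with $m$ columns whose entries lie in $\mathbb Z[x_1,\dots,x_p]$ and have degree at most $e$, where $e\ge1$. Let $\mathcal K\subseteq\mathbb Q(x)^m$ be its kernel, and assume $\rho=\dim\mathcal K\ge1$. For $x\in\mathbb Z^p$ let

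$$\Lambda(x)=\{z\in\mathbb Z^m:A(x)z=0\}.$$

We denote the successive minima of this lattice by $\lambda_j(x)$, and we put $\Pi_j(x)=\lambda_1(x)\cdots\lambda_j(x)$.

The exponents in our theorem are defined as follows. For a subspace $W\subseteq\mathbb Q(x)^m$, scale the exterior product of a basis so that its entries are integer polynomials without common factor. This is the *Plücker vector* of $W$, and $\deg W$ is the largest total degree of its entries. The zero subspace has degree 0. Let $\Phi$ be the largest convex function on $[0,\rho]$ such that

$$\Phi(\dim W)\le\deg W\qquad\text{for all subspaces } W\subseteq\mathcal K,$$

and put $\sigma_j=\Phi(j)-\Phi(j-1)$. The numbers $\sigma_1\le\dots\le\sigma_\rho$ are rational. In geometric language, the $-\sigma_j$ are the Harder–Narasimhan slopes of the kernel sheaf of $A$.

We consider integer points with $|x|_\infty\le X$, for large $X$. A set of such points is *negligible* if it has $O(X^{p-\delta})$ elements for some $\delta>0$. Implied constants never depend on $X$ or $x$. The zeros of a non-zero polynomial form a negligible set. In particular, $\Lambda(x)$ has rank $\rho$ outside a negligible set.

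Let $A_j(x)$ be the linear map on $\bigwedge^j\mathbb Z^m$ that lists the contractions with the rows of $A(x)$. Its entries are polynomials of degree at most $e$. Since $\Lambda(x)$ is a direct summand of $\mathbb Z^m$, the integer kernel of $A_j(x)$ is $\bigwedge^j\Lambda(x)$. By Mahler's theorem on compound bodies [13],

$$\min\big\{|z|:z\in\textstyle\bigwedge^j\mathbb Z^m,\ z\ne0,\ A_j(x)z=0\big\}\asymp\Pi_j(x), \tag{4}$$

with constants that depend only on $m$.

**Lemma 6.1.** *Outside a negligible set, $\Pi_j(x)=O(X^{\Phi(j)})$ for $j=1,\dots,\rho$.*

Proof. If $j=\rho$ or $j$ is a corner of $\Phi$, then some $W\subseteq\mathcal K$ has dimension $j$ and degree $\Phi(j)$. Its Plücker vector $w$ satisfies $A_j(x)w(x)=0$. So (4) gives the bound wherever $w(x)\neq0$. The other values of $j$ follow, since $\log\Pi_j(x)$ is convex in $j$ and $\Pi_0=1$. ∎

The lower bound is the real issue. We first find a sparse set of good points on polynomial curves, and then spread their quality with Lemma 3.1.

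Fix $D\ge1$, and let $f_i(t)=\sum_{h=0}^Da_{ih}t^h$ for $i=1,\dots,p$, with indeterminate coefficients $a_{ih}$. Let $\mathbb F=\mathbb Q(a)$. The $f_i$ are algebraically independent over $\mathbb Q$, so the kernel of $A(f(t))$ over $\mathbb F(t)$ has dimension $\rho$. By Forney [7], it has a basis $u_1,\dots,u_\rho\in\mathbb F[t]^m$ of degrees $\nu_1\le\dots\le\nu_\rho$ with two properties:

(i) The entries of $u_1\wedge\dots\wedge u_j$ are coprime in $\mathbb F[t]$, and their largest degree is $N(j)=\nu_1+\dots+\nu_j$.

(ii) Every polynomial kernel vector of degree less than $\nu_{j+1}$ lies in the span of $u_1,\dots,u_j$.

The next lemma is a version of the Grauert–Mülich theorem [8]; see [16] for rational curves of higher degree. We include a proof for polynomial curves.

**Lemma 6.2.** *$N(j)\ge D\,\Phi(j)-\rho^2$ for $j=0,\dots,\rho$.*

Proof. Call $j$ a *break* if $j\in\{0,\rho\}$ or $\nu_{j+1}\ge\nu_j+2$. Consider the derivations

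$$\frac{\partial}{\partial a_{ih}}-t\,\frac{\partial}{\partial a_{i,h-1}}\quad(1\le i\le p,\ 1\le h\le D),\qquad\quad \frac{\partial}{\partial t}-\sum_{i=1}^p\sum_{h=1}^Dh\,a_{ih}\frac{\partial}{\partial a_{i,h-1}}$$

of $\mathbb F(t)$. Each of them annihilates $f_1,\dots,f_p$, and hence preserves the kernel of $A(f(t))$. Each maps $\mathbb F[t]$ to itself and raises degrees by at most one.

The ring $\mathbb Q[a,t]$ is a polynomial ring over $\mathbb Q[f_1,\dots,f_p]$ in the $pD+1$ variables $t$ and $a_{ih}$ with $h\ge1$. Our $pD+1$ derivations are linearly independent, so they span the partial derivatives in these variables. Their common field of constants is therefore $\mathbb Q(f_1,\dots,f_p)$.

Let $j$ be a break, and let $V$ be the span of $u_1,\dots,u_j$. By (ii), the derivations preserve $V$. Apply one of them to a row of the reduced row echelon basis of $V$. The result lies in $V$ and vanishes in all pivot positions, so it is zero. Hence this basis has entries in $\mathbb Q(f_1,\dots,f_p)$, and $V$ arises from a subspace $W\subseteq\mathcal K$ by the substitution $x=f(t)$.

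Let $w$ be the Plücker vector of $W$. The entries of $w(f(t))$ are coprime in the polynomial ring $\mathbb Q[a,t]$, and by Gauss's lemma also in $\mathbb F[t]$. Their largest degree in $t$ is $D\deg W$, because the $a_{iD}$ are indeterminates. By (i),

$$N(j)=D\deg W\ge D\,\Phi(j)\qquad\text{for every break } j.$$

Between two consecutive breaks, the $\nu_i$ differ from their mean by at most $\rho$. So $N$ lies at most $\rho^2$ below its chord there. By convexity of $\Phi$, this chord lies on or above $D\Phi$. ∎

**Lemma 6.3.** *For every $D$ there are a vector $x^0(t)\in\mathbb Z[t]^p$ of degree at most $D$, a non-zero polynomial $\Psi\in\mathbb Z[b_1,\dots,b_p]$ and a constant $\kappa\ge1$ with the following property. Let $Y\ge2$ and $t\ge Y^\kappa$ be integers, and let $b\in\{1,\dots,2Y\}^p$ satisfy $\Psi(b)\ne0$. Then*

$$\Pi_j(x^0(t)+b)\ge\tfrac12\,t^{D\Phi(j)-\rho^2}\,Y^{-\kappa\rho}\qquad\text{for } j=1,\dots,\rho.$$

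Proof. Scale the $u_i$ by elements of $\mathbb F$ so that they lie in $\mathbb Z[a,t]^m$, and put $\omega=u_1\wedge\dots\wedge u_\rho$. By (i), some $\mathbb Z[a,t]$-linear combination of the entries of $\omega$ is a non-zero polynomial $\Psi_1(a)$. Let $\Psi_2(a)$ be a non-zero coefficient of $t^{N(\rho)}$ in an entry of $\omega$. Let $\Psi_3(a)$ be the leading coefficient in $t$ of a non-zero minor of order $m-\rho$ of $A(f(t))$.

Fix integer values of the $a_{ih}$ with $h\ge1$ such that $\Psi=\Psi_1\Psi_2\Psi_3$ remains a non-zero polynomial in $b=(a_{10},\dots,a_{p0})$. Then $f(t)$ takes the form $x^0(t)+b$.

All coefficients of the polynomials in $t$ above are now fixed integer polynomials in $b$, and so are bounded by a fixed power of $Y$. For large enough $\kappa$, the hypotheses therefore imply that $A(f(t))$ has rank $m-\rho$, and that

$$|\omega|\ge\tfrac12t^{N(\rho)},\qquad 0<|\Psi_1|\le Y^\kappa,\qquad |u_i|\le Y^\kappa t^{\nu_i}.$$

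The determinant of $\Lambda(f(t))$ is $|\omega|$ divided by the greatest common divisor of the entries of $\omega$, and this divisor divides $\Psi_1$. Hadamard's inequality gives $\Pi_\rho\ge\frac12t^{N(\rho)}Y^{-\kappa}$. Also $\lambda_i\le Y^\kappa t^{\nu_i}$ for all $i$. Dividing by $\lambda_{j+1}\cdots\lambda_\rho$ yields $\Pi_j\ge\frac12t^{N(j)}Y^{-\kappa\rho}$, and Lemma 6.2 completes the proof. ∎

**Lemma 6.4.** *For every $\varepsilon>0$ and $1\le j\le\rho$, the points with $\Pi_j(x)<X^{\Phi(j)-\varepsilon}$ form a negligible set.*

Proof. Put $Q=X^{\Phi(j)-\varepsilon}$ and $m'=\binom mj$, and call $x$ *bad* if $\Pi_j(x)<Q$. For a bad $x$, the map $A_j(x)$ has a non-zero integer kernel vector of length at most $Q$, namely the exterior product of vectors attaining the first $j$ minima.

We choose the constants in the following order. Take $D\ge6\rho^2/\varepsilon$, and let $x^0,\Psi,\kappa$ be as in Lemma 6.3. Take an integer $r\ge2em'$ with $2em'\Phi(j)/r\le\varepsilon/6$. Finally take $\delta>0$ with

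$$\kappa D\delta<1,\qquad \kappa\rho\delta\le\varepsilon/6,\qquad r(r+2e)\delta\le\varepsilon/6.$$

Set $t=\lfloor X^{1/D}\rfloor$ and $Y=\lfloor X^\delta\rfloor$. For $b\in\{1,\dots,2Y\}^p$ with $\Psi(b)\ne0$, the point $x^*=x^0(t)+b$ satisfies

$$\Pi_j(x^*)=\Omega\big(X^{\Phi(j)-\varepsilon/3}\big). \tag{5}$$

We claim that for every such $x^*$ and every $v\in\mathbb Z^p$, fewer than $r$ integers $y\in(Y,2Y]$ make $x^*+yv$ bad. Suppose that $y_1,\dots,y_r$ do. Put $M=y_1\cdots y_r$ and

$$P(y)=y^eA_j\big(x^*+(M/y)\,v\big).$$

This is a polynomial in $y$ of degree at most $e$ with integer matrix coefficients, and its coefficient of $y^e$ is $A_j(x^*)$. At each of the $r$ distinct integers $M/y_i\in[1,(2Y)^r]$, it has a non-zero integer kernel vector of length at most $Q$. Lemma 3.1 with $\eta=0$ gives a non-zero integer kernel vector of $A_j(x^*)$ of length

$$O\big(Q^{1+2em'/r}\,Y^{r(r+2e)}\big)=O\big(X^{\Phi(j)-2\varepsilon/3}\big).$$

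For large $X$ this contradicts (4) and (5), which proves the claim.

Now count the pairs $(x,y)$ with $x$ bad, $|x|_\infty\le X$ and $Y<y\le2Y$. For each pair, division with remainder gives

$$x=x^0(t)+b+yv,\qquad b\in\{1,\dots,y\}^p,\qquad v\in\mathbb Z^p,\quad |v|_\infty=O(X/Y).$$

There are $O(X^p)$ possible values of $(b,v)$, and $O(X^p/Y)$ of them have $\Psi(b)=0$. Each value with $\Psi(b)=0$ comes from at most $Y$ pairs $(x,y)$. By the claim, every other value comes from fewer than $r$ pairs. So there are $O(X^p)$ pairs in total, and hence $O(X^p/Y)$ bad points. ∎

Since $\lambda_j=\Pi_j/\Pi_{j-1}$, Lemmas 6.1 and 6.4 imply the following theorem.

**Theorem 6.5.** *Let $A$ be a fixed matrix over $\mathbb Z[x_1,\dots,x_p]$ whose kernel has dimension $\rho\ge1$, and let $\sigma_1,\dots,\sigma_\rho$ be defined as above. For every $\varepsilon>0$ there is a $\delta>0$ such that, for all but $O(X^{p-\delta})$ of the points $x\in\mathbb Z^p$ with $|x|_\infty\le X$, the lattice $\Lambda(x)$ has rank $\rho$ and*

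$$X^{\sigma_j-\varepsilon}\le\lambda_j(x)\le X^{\sigma_j+\varepsilon}\qquad\text{for } j=1,\dots,\rho.$$

We give two applications, and write $X^{\sigma\pm\varepsilon}$ for a quantity between $X^{\sigma-\varepsilon}$ and $X^{\sigma+\varepsilon}$. The *Frobenius number* $\mathrm{Fr}(s)$ of coprime positive integers $s_1,\dots,s_k$ is the largest integer that cannot be played with forward strokes alone.

**Corollary 6.6.** *Let $A=(s_1,\dots,s_k)$ be a fixed row of $k\ge2$ non-zero integer polynomials, and let $\varepsilon>0$. Outside a negligible set, the following holds whenever the values $s_j(x)$ are positive and coprime.*

*(a) With these stroke lengths, the worst hole of distance at most $\max_js_j(x)$ needs $X^{\sigma_{k-1}\pm\varepsilon}$ strokes.*

*(b) If all $s_j$ have the same degree $e\ge1$, then $\mathrm{Fr}(s(x))+\sum_js_j(x)=X^{e+\sigma_{k-1}\pm\varepsilon}$.*

Proof. Write $s=s(x)$. The covering radius $\mu$ of $\Lambda(x)$ in the hyperplane $s^\perp$ lies between $\lambda_{k-1}/2$ and $k\lambda_{k-1}/2$. So Theorem 6.5 determines $\mu$.

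(a) The ways to play a hole of distance at most $\max_js_j$ form a translate of $\Lambda(x)$, lying in a hyperplane within distance 1 of the origin. So $O(\mu)$ strokes suffice. Conversely, take a point of $s^\perp$ at distance $\mu$ from $\Lambda(x)$. Round it, and then adjust the coordinate of the longest stroke. This gives an integer point $z$ within distance $O(1)$ such that $1\le z\cdot s\le\max_js_j$. The hole $z\cdot s$ needs at least $\max\{1,\mu-O(1)\}$ strokes.

(b) By Kannan [9], $\mathrm{Fr}(s)+\sum_js_j$ is the least $\tau$ for which the $\Lambda(x)$-translates of the simplex $\{y\ge0:s\cdot y=\tau\}$ cover its hyperplane. This simplex contains a ball of radius $\tau/\sum_js_j$ in that hyperplane, and its diameter is at most $2\tau/\min_js_j$. Hence

$$\tfrac12\,\mu\min_js_j\le\tau\le\mu\sum_js_j.$$

Clearly $s_j(x)=O(X^e)$. Fix an integer direction in which $s_j$ has degree $e$. Every line in this direction contains $O(X^{1-\eta/e})$ integer points with $|s_j(x)|<X^{e-\eta}$, for $0<\eta<1$. So these points form a negligible set, and (b) follows. ∎

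A vector bundle with an adelic norm has a lattice as its fibre at each rational point. The slopes of the bundle at that point [18, Section 6.1] are, up to $O(1)$, the negative logarithms of the successive minima of this lattice.

**Corollary 6.7.** *Let $E$ be a vector bundle with an adelic norm on a projective space over $\mathbb Q$, with Harder–Narasimhan slopes $\mu_1\ge\dots\ge\mu_\rho$. For every $\varepsilon>0$ there is a $\delta>0$ such that, at all but a fraction $O(X^{-\delta})$ of the rational points of height at most $X$, the $j$-th slope of $E$ differs from $\mu_j\log X$ by at most $\varepsilon\log X$ for all $j$.*

Proof. Represent rational points by primitive integer vectors $x$. These have positive density, and for each $\eta>0$ those with $|x|<X^{1-\eta}$ are negligible. Twisting by $\mathcal O(c)$ adds $c$ to every $\mu_j$ and $c\log|x|+O(1)$ to every slope at $x$. Changing the adelic norm changes the slopes by $O(1)$. So we may assume that $E$ is a subbundle of a trivial bundle, cut out by a matrix $A$ of forms of one degree, and that its fibre at $x$ is $\Lambda(x)$.

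The saturated subsheaves of $E$ correspond to the subspaces $W\subseteq\mathcal K$ with a homogeneous Plücker vector, and they have degree $-\deg W$. For an arbitrary $W\subseteq\mathcal K$ of dimension $j$, the top-degree part of its Plücker vector still satisfies the Plücker relations and lies in the kernel of $A_j$. So homogeneous subspaces suffice in the definition of $\Phi$. Hence $\sigma_j=-\mu_j$, and Theorem 6.5 applies. ∎

## 7. Conclusions

We have approximated the $k$-golf problem within $n^42^{O(\sqrt L)}$, shown that a smaller exponent of $L$ would require a breakthrough in lattice algorithms, and determined the typical successive minima of integer kernels of polynomial matrices.

Several questions remain. Can the ratio of Theorem 4.3 be reached in polynomial time when $k$ is part of the input? The only obstacle in our algorithm is the enumeration of the tuples $(\varepsilon_i)$. The reduction in Section 5 needs many holes, so much better ratios may be possible for fixed $n$. In Theorem 6.5 the saving $\delta$ must tend to zero with $\varepsilon$: for $A=(x_1,x_2)$ we have $\sigma_1=1$ and $\lambda_1(x)=|x|/\gcd(x_1,x_2)$. We do not know whether $\delta$ can always be taken proportional to $\varepsilon$.

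Finally, we return to the two golfers.

*How close can the first golfer get to the best score?* — She can get within a factor $n^42^{O(\sqrt L)}$ by Theorem 4.3. A smaller exponent of $L$, for all courses, would give her a subexponential approximation of shortest vector lengths by Theorem 5.4.

*How many strokes does the second golfer need?* — He needs $X^{50+o(1)}$ strokes, with probability tending to one. Indeed, for $A=(x_1^e,x_2^e,x_3^e)$ the kernel has dimension 2 and degree $e$. It contains no non-zero polynomial vector $z$ of degree less than $e$, since the three products $z_ix_i^e$ would have no monomial in common. Hence $\sigma_1=\sigma_2=e/2$, and Corollary 6.6 applies with $e=100$. The same corollary shows that, if he only plays forwards, the longest hole he cannot finish typically has distance $X^{150+o(1)}$.
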